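# A Short Convergence Proof for Guaranteed Optimization in Insurance of Catastrophic Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint aggregation algorithm of Digas, Ermoliev and Kryazhimskii seeks the least parameter $p\ge 0$ at which finitely many inequalities $h_s(p,x)\le 0$ have a solution $x$ in a convex compact subset of $R^n$. The functions $h_s$ are jointly continuous and convex in $x$, and the system is solvable for some $p$. We give a short, self-contained proof that the iterates converge to the set of optimal pairs. The proof selects the limit point at which the constraints are violated most and examines the step leading to it. One quadratic inequality shows that the violation is zero. No recursive estimate is needed.

## 1 Introduction

In Digas, et al. (1998), the least premium that keeps a group of insurers solvent under all catastrophe scenarios from a given list was computed by aggregating their risks into a single inequality. The main result of that paper, Theorem 5.1, establishes convergence for general continuous constraints that are convex in the decision variable but need not be convex or monotone in the premium. The algorithm adapts the convex constraint aggregation method of Ermoliev, et al. (1997).

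In this paper we give a simpler proof of that theorem. The original proof follows the squared constraint violation $\epsilon_k$ from step to step. It bounds the errors $\beta_k$ caused by the changing premium and optimizes the step length to obtain a recursion
$$\epsilon_{k+1}\le(1-\alpha\epsilon_k)\epsilon_k+\beta_k .$$
It then shows that $\beta_k\to0$, proves by contradiction that $\epsilon_k$ has a limit, and proves by a second contradiction that the limit is zero. We pass to the limit before estimating anything. The premium is then constant, so no error terms arise. By working at the *worst* limit point we also dispense with the recursion and both arguments by contradiction.

Two ingredients come from Digas, et al. (1998) and are proved again below: the bound on the premiums, and the estimate of the squared violation along a segment. The latter is a classical type of computation, going back to Blackwell (1956) and Frank and Wolfe (1956). Passing to the limit in one step of an algorithm is familiar from Zangwill (1969). Taking an extremum of a Lyapunov function over a limit set is a standard device in dynamical systems; see, e.g., Benaïm, et al. (2005). Our contribution is the observation that this device replaces the whole quantitative part of the original argument. No result from these works is invoked.

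Related least-parameter problems were later treated by Kryazhimskii and Paschenko (2001) in Hilbert spaces and by Rovenskaya (2004) in Banach spaces; we know these two papers only from their abstracts. Harchaoui, et al. (2015) obtain complexity bounds for a similar scheme for norm minimization under a smooth convex constraint, a setting that does not cover the theorem. The original proof is the only earlier proof of the theorem known to us.

Sections 2 and 3 recall the insurance problem and its solution algorithm. Section 4, which can be read on its own, states and proves the general theorem.

## 2 Minimum premium problem

The model of Digas, et al. (1998) has $N$ cells and $M$ companies. Its data are positive numbers: the property value $D_i$ of cell $i$, the capital $K_j$ of company $j$, and the transaction costs $c_{ij}$. Company $j$ covers a share $x_{ij}$ of cell $i$. The matrix $X=(x_{ij})$ ranges over
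$$\mathcal X=\Big\{X:\ x_{ij}\ge0,\ \ \sum_{j=1}^M x_{ij}=1\ \ (i=1,\dots,N)\Big\}.$$
A *scenario* is a set $I\subset\{1,\dots,N\}$ of damaged cells, and a family $\mathcal I$ of scenarios is given. At premium $p$, the *risk* of company $j$ in scenario $I$ is
$$r_j^I(p,X)=\sum_{i\in I}D_ix_{ij}+\sum_{i=1}^N(c_{ij}-p)x_{ij}-K_j .$$
The problem is to
$$\text{minimize } p\quad\text{subject to}\quad r_j^I(p,X)\le0\ \ (j=1,\dots,M,\ I\in\mathcal I),\quad p\ge0,\quad X\in\mathcal X. \tag{2.1}$$
It is feasible, since all risks are negative when $p\ge\max_{i,j}(D_i+c_{ij})$. We write $p_*$ for the optimal premium and $\mathcal X_*$ for the set of optimal matrices.

## 3 Risk aggregation algorithm

The algorithm starts from $p^1=0$ and any $X^1\in\mathcal X$. Given $(p^k,X^k)$, it takes a pair $(p^{k+1},U^{k+1})$ that minimizes $p$ subject to
$$p\ge p^k,\qquad U\in\mathcal X,\qquad \sum_{I\in\mathcal I}\sum_{j=1}^M r_j^I(p^k,X^k)_+\,r_j^I(p,U)\le0, \tag{3.1}$$
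where $t_+=\max\{0,t\}$. The next matrix is chosen on the segment from $X^k$ to $U^{k+1}$:
$$X^{k+1}\in\mathop{\rm Argmin}_{X\in[X^k,\,U^{k+1}]}\ \sum_{I\in\mathcal I}\sum_{j=1}^M r_j^I(p^k,X)_+^2 . \tag{3.2}$$

**Proposition 3.1** (Digas, et al., 1998) *For any choice of the minimizers in (3.1), (3.2), one has $p^k\to p_*$ and $\operatorname{dist}(X^k,\mathcal X_*)\to0$.*

This is the case of Theorem 4.1 below in which $Z=\mathcal X$ and the $h_s$ are the risks $r_j^I$. Indeed, $\mathcal X$ is convex and compact, the risks are continuous and affine in $X$, and (2.1) is feasible.

## 4 Justification via the worst limit point

Let $Z\subset R^n$ be nonempty, convex and compact. Let $h=(h_1,\dots,h_m):[0,\infty)\times Z\to R^m$ be continuous, with each $h_s(p,x)$ convex in $x$. Inequalities between vectors and positive parts of vectors are understood coordinatewise, and $|\cdot|$ is the Euclidean norm. Consider the problem
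$$\text{minimize } p\quad\text{subject to}\quad h(p,x)\le0,\quad p\ge0,\quad x\in Z. \tag{4.1}$$
We assume that it has a feasible point. This is implied by the condition $\limsup_{p\to\infty}\sup_{x\in Z}h_s(p,x)<0$ $(s=1,\dots,m)$ imposed in Digas, et al. (1998). By continuity and compactness the minimum, $p_*$, is attained. Let $W_*$ be the set of optimal pairs, and put
$$\operatorname{dist}(p,x,W_*)=\inf\{|p-p_*|+|x-x_*|:(p_*,x_*)\in W_*\}.$$
The *violation*
$$V(p,x)=|h(p,x)_+|^2$$
is continuous and vanishes exactly at the feasible pairs.

The general algorithm starts from $p^1=0$ and any $x^1\in Z$. At step $k$ it takes a solution $(p^{k+1},u^{k+1})$ of the problem
$$\text{minimize } p\quad\text{subject to}\quad \langle h(p^k,x^k)_+,h(p,u)\rangle\le0,\quad p\ge p^k,\quad u\in Z. \tag{4.2}$$
It then takes for $x^{k+1}$ a minimizer of $V(p^k,\cdot)$ on the segment $[x^k,u^{k+1}]$, so that
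$$V(p^k,x^{k+1})\le V\big(p^k,(1-\tau)x^k+\tau u^{k+1}\big)\qquad(0\le\tau\le1). \tag{4.3}$$

**Theorem 4.1** (Digas, et al., 1998, Theorem 5.1) *Under the above assumptions every step of the algorithm can be carried out, and for any choice of the minimizers*
$$\lim_{k\to\infty}\operatorname{dist}(p^k,x^k,W_*)=0 .$$

**Proof.** If $p^k\le p_*$, then any optimal pair $(p_*,x_*)$ is feasible in (4.2), because $h(p^k,x^k)_+\ge0\ge h(p_*,x_*)$. Hence (4.2) has a solution, by compactness of $[p^k,p_*]\times Z$, and $p^k\le p^{k+1}\le p_*$. By induction all steps are defined, and $p^k\to\bar p$ for some $\bar p\le p_*$.

The limit points of $(x^k)$ form a nonempty compact set. Let $L$ be the maximum of $V(\bar p,\cdot)$ on this set, attained at $y$. Since $Z$ is compact, there is a subsequence of indices $k$ along which
$$x^{k+1}\to y,\qquad x^k\to x,\qquad u^{k+1}\to u$$
for some $x,u\in Z$. Put $a=h(\bar p,x)_+$ and $b=h(\bar p,u)$. Then
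$$|a|^2\le L,\qquad \langle a,b\rangle\le0,\qquad L\le V\big(\bar p,(1-\tau)x+\tau u\big)\quad(0\le\tau\le1). \tag{4.4}$$
The first inequality holds because $x$ is also a limit point. The other two are the limits of the aggregate constraint in (4.2) and of (4.3).

Convexity gives $h(\bar p,(1-\tau)x+\tau u)\le(1-\tau)a+\tau b$. Since $v\le w$ implies $|v_+|\le|w|$, we obtain from (4.4), on expanding the square,
$$L\le|(1-\tau)a+\tau b|^2\le(1-\tau)L+\tau^2|b|^2 .$$
Thus $L\le\tau|b|^2$ for all $\tau\in(0,1]$, and so $L=0$.

Every limit point of the bounded sequence $(p^k,x^k)$ is therefore feasible in (4.1). As $\bar p\le p_*$, every limit point lies in $W_*$, which proves the theorem. ∎

**Remark 4.1** The line search (4.3) is rule (5.11) of Digas, et al. (1998), with the misprinted $r_j^I$ there read as $h_s$. That rule minimizes the violation at $p^k$, whereas the original proof uses minimality at $p^{k+1}$. The proof above applies unchanged to either rule, since both yield (4.4). For the same reason it allows an additive error $\delta_k\to0$ on the right side of (4.3).

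**Remark 4.2** We take the worst limit point because the violation need not decrease along the iterates, so the usual descent argument does not apply directly. For example, let
$$Z=[0,1],\qquad h_1(p,x)=1+x-p,\qquad h_2(p,x)=p(6-4x-p),\qquad x^1=1.$$
The optimal pair is $(2,1)$, and the first step leads from $(0,1)$ to $(1,0)$. In this step $V(p^k,x^k)$ rises from $4$ to $25$, and $V(p_*,x^k)$ rises from $0$ to $64$. The inequality $|a|^2\le L$ in (4.4) takes the place of monotonicity.
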